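# Hidden Convexity of Linear Controller Design under Joint Chance Constraints with Matched Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the design of causal affine feedback, with memory, that keeps the whole state trajectory of a linear system in given convex sets with prescribed probabilities. The system runs in continuous time over a finite horizon, its initial state is known, and white Gaussian noise is added to its input. The feasible controllers need not form a convex set, however high the confidence level. We prove that a feasible problem nevertheless has exactly one local minimum, which is global, if all confidence levels are at least $0.9$ and the control weight is a constant multiple of the inverse noise covariance. If the weight has condition number $\kappa$ relative to that matrix, confidence $1-e^{-30\kappa}$ suffices. Neither the system nor the constraints are approximated, and the thresholds do not depend on the dynamics, horizon or convex sets. The main tool is a dimension-free concavity theorem for the Gaussian measure of large convex sets, with a constant of optimal order. It extends the strong (B)-theorem to nonsymmetric convex sets of measure at least $0.9$, jointly with translations.

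## I. INTRODUCTION

A basic specification in stochastic control is that a trajectory should stay in a safe region with high probability. Disturbance feedback makes the trajectory affine in the controller, so expected convex costs become convex. Joint chance constraints do not. They are usually replaced by conservative convex approximations [NS06], [CACL09], or split into scalar constraints among which the risk is allocated iteratively [OW08]. See [DN26] for recent reformulations.

Exact convexity is known in special cases. Prékopa's theorem gives it when only the mean is designed [Pré95], but feedback also changes the covariance. One-sided and two-sided linear constraints remain convex when the covariance is designed [LBV15]. Results on eventual convexity cover constraint functions with suitable generalized concavity properties [vAM19].

Dvijotham, Theodorou, Todorov and Fazel [DTTF13] approached controller design through the joint Gaussian law of the trajectory. They perturbed this law so that its inverse covariance is affine in the gains, and obtained convexity for exponentiated quadratic costs. They handled trajectory constraints by exponential penalties, and suggested Chernoff bounds as a route to chance constraints.

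This paper asks whether the trajectory law reveals convexity when the system is left unperturbed and the chance constraint is kept exact. We show that it does for continuous-time systems with a known initial state and noise entering with the input, at high enough confidence. For these systems, causal linear controllers correspond one to one with an open set of covariance operators. We can therefore join two controllers by a curved path of covariances. The path must curve enough to preserve the chance constraints, but not so much that the control energy loses convexity.

Finding the curvature needed is a question in Gaussian geometry. The strong (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey [CFM04] says that $s\mapsto\gamma(e^{\operatorname{diag}s}C)$ is log-concave when $\gamma$ is the standard Gaussian measure and $C$ is convex and symmetric. It fails without symmetry [NT13]. Recent work recovers it by maximizing over translations [PP26], [Amm26], or by imposing another condition on the set [MNT26]. For control, the set must be an arbitrary convex set and the translation must be a decision variable. We prove such a result assuming only that the measure is large. We know of no earlier version of this result or of its consequence for feedback design.

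Section II states the problem and Section III the main results. Section IV gives applications. Section V proves a local-to-global principle by means of a descent method. Section VI gives two examples and Section VII concludes. The Gaussian inequality is proved in the Appendix.

## II. PROBLEM FORMULATION

### A. Notation

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for Euclidean, Hilbert space and Hilbert–Schmidt (HS) norms and inner products. The operator norm is $\|\cdot\|$, the adjoint is $^*$, and $\succeq$ is the semidefinite order. The probability of $C$ under $\mathcal N(\mu,\Sigma)$ is $P_C(\mu,\Sigma)$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

For $p\in(1/2,1)$ put $z=\Phi^{-1}(p)$, $\bar z=\Phi^{-1}((1+p)/2)$, and

$$\rho=\frac{\varphi(z)}{pz},\qquad \chi=\frac{2\bar z\varphi(\bar z)}{p},\qquad \ell=\max\{0,-\log(2\log(1/p))\}.$$

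With the convention $28/0=\infty$, define

$$\varepsilon(p)=\rho+(1+\rho)\min\Big\{\frac{1+\chi}{2},\frac{28}{\ell}\Big\}.\tag{1}$$

This function is continuous and decreasing. Direct evaluation gives

$$\varepsilon(0.9)<0.95,\qquad \varepsilon(0.99)<0.56,\qquad \varepsilon(1-e^{-30\kappa})<1/\kappa\quad(\kappa\ge1).$$

Let $H=L^2([0,T];\mathbb R^m)$ and $\mathcal X=C([0,T];\mathbb R^n)$. Let $\mathcal V$ be the space of HS operators on $H$ whose kernels $G(t,s)$ vanish for $s>t$. These operators have spectrum $\{0\}$, and $I+\mathcal V$ is a group. Let $\mathcal S$ be the set of positive invertible operators $\Sigma$ on $H$ for which $\Sigma-I$ is HS, with the HS distance.

### B. Problem

The system is

$$dx=A(t)x\,dt+B(t)(u\,dt+dw),\qquad 0\le t\le T.\tag{2}$$

Here $x(0)$ is deterministic, $A$ and $B$ are bounded and measurable, and $w$ is a standard Brownian motion in $\mathbb R^m$. A *policy* is a pair $a=(k,G)\in H\times\mathcal V$, acting by

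$$u(t)=k(t)+\int_0^tG(t,s)\,dw(s).$$

Policies form a Hilbert space with $|a|^2=|k|^2+|G|^2=\mathbb E\int_0^T|u|^2dt$. Local minima refer to this norm. The problem is

$$\begin{aligned}\text{Minimize}\quad&J(a)=\mathbb Ef_0(x)+\mathbb E\int_0^Tu^*R(t)u\,dt\\ \text{subject to}\quad&\mathbb P(x\in C_i)\ge p_i,\qquad \mathbb Ef_j(x)\le c_j.\end{aligned}\tag{3}$$

The indices $i,j$ range over arbitrary sets. Each $C_i\subset\mathcal X$ is closed and convex, and $p\le p_i<1$ for a common $p>1/2$. The functions $f_0,f_j:\mathcal X\to(-\infty,\infty]$ are convex and lower semicontinuous, with $f_0\ge0$. The weight $R$ is symmetric and measurable, and

$$rI\preceq R(t)\preceq\kappa rI\qquad\text{for some }r>0,\ \kappa\ge1.$$

A policy is *feasible* if it meets the constraints and has finite cost.

### C. Interpretation of the Model

The policies are the causal affine functions, with square-integrable kernels, of the noisy input $dy=u\,dt+dw$. The feedback operator acting on $dy$ is $I-(I+G)^{-1}$. They include every affine state feedback with bounded time-varying gains, and they can be implemented from the state history if $B$ has a bounded left inverse.

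The system may be unstable and underactuated. The structural assumption is that noise and control use the same channels, as in path integral control [Kap05] and the basic form of covariance steering [CGP16].

A uniformly positive, bounded noise intensity can be absorbed by changing input coordinates. Thus $\kappa$ compares the control weight with the inverse noise covariance. The case $\kappa=1$ is the path integral relation, which also underlies the perturbation in [DTTF13]. It holds automatically for a single input with constant weight and noise intensity.

## III. MAIN TECHNICAL RESULTS

**Theorem 1.** *Suppose that (3) is feasible and $\kappa\,\varepsilon(p)<1$.*

*(a) Problem (3) has exactly one local minimizer, and it is the global minimizer.*

*(b) If $\kappa=1$, any two distinct feasible policies are joined by a continuous path of feasible policies along which $J$ is strictly convex.*

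*The condition $\kappa\,\varepsilon(p)<1$ holds if $\kappa=1$ and $p\ge0.9$, and for any $\kappa$ if $p\ge1-e^{-30\kappa}$.*

To state the inequality behind this theorem, call a $C^2$ path of positive definite matrices $\Sigma_\lambda$, $0\le\lambda\le1$, **$\eta$-curved** if for each $\lambda$ there are square matrices $L,X$ with

$$\Sigma_\lambda=LL^*,\qquad\Sigma_\lambda'=XL^*+LX^*,\qquad\Sigma_\lambda''\succeq2(1+\eta)XX^*.\tag{4}$$

Interpolating a factor $L$ linearly gives a $0$-curved path. Interpolating the standard deviations of independent coordinates geometrically gives a $1$-curved path.

**Theorem 2.** *Let $C\subset\mathbb R^d$ be closed and convex, and let $p\in(1/2,1)$. Let $\mu_\lambda$ be affine and let $\Sigma_\lambda$ be $\varepsilon(p)$-curved. If $P_C(\mu_\lambda,\Sigma_\lambda)\ge p$ at $\lambda=0$ and $\lambda=1$, then $\log P_C(\mu_\lambda,\Sigma_\lambda)$ is concave on $[0,1]$.*

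*The statement is false if $\varepsilon(p)$ is replaced by any number below $1/(z^2(1+\rho))$. Hence the least sufficient curvature has order $1/\log(1/(1-p))$ as $p\to1$.*

The proof is in the Appendix. Since $\varepsilon(0.9)<1$, geometric interpolation gives a (B)-theorem without symmetry.

**Corollary 3.** *For every closed convex $C\subset\mathbb R^d$, the set of $(\mu,s)\in\mathbb R^d\times\mathbb R^d$ on which $\gamma(e^{\operatorname{diag}s}(C-\mu))\ge0.9$ is convex, and this measure is jointly log-concave there.*

We prove Theorem 1 with two lemmas. For an HS operator $Y$, write $\mathcal E(Y)=|R^{1/2}Y|^2$, where $R$ acts by multiplication. The control cost of $(k,G)$ is then $\langle k,Rk\rangle+\mathcal E(G)$. Call $\Sigma=(I+G)(I+G)^*$ the *covariance* of the policy.

**Lemma 4.**

*(a) The map $G\mapsto\Sigma$ is a diffeomorphism from $\mathcal V$ onto $\mathcal S$.*

*(b) $|G|^2=\operatorname{tr}(\Sigma-I-\log\Sigma)$. In particular, $\|(I+G)^{-1}\|^2\le e^{1+|G|^2}$.*

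*(c) Let $G_0,W\in\mathcal V$, $L_0=I+G_0$ and $I+G=L_0(I+W)$. Put $S=(I+W)(I+W)^*$ and $Z=L_0^*RL_0-R$. Then*

$$\mathcal E(G)=\mathcal E(G_0)+\langle Z,S-I\rangle+\mathcal E(W).\tag{5}$$

*Proof.* The Gohberg–Krein theorem [GK70] states that each $\Sigma\in\mathcal S$ equals $(I+G)(I+G)^*$ for a unique $G\in\mathcal V$. Its probabilistic form is due to Hitsuda [Hit68]. With $L=I+G$, the derivative of the map sends $LE$ to $L(E+E^*)L^*$ for $E\in\mathcal V$. This is an isomorphism from $\mathcal V$ onto the self-adjoint HS operators, so (a) follows from the inverse function theorem.

The product rule for regularized determinants [Sim05] gives

$$\det\nolimits_2\Sigma=\det\nolimits_2(I+G)\,\det\nolimits_2(I+G^*)\,e^{-|G|^2}.$$

Both determinants on the right equal one, since $G$ has spectrum $\{0\}$. Taking logarithms proves the identity in (b). Each eigenvalue $s$ of $\Sigma$ then satisfies $-1-\log s\le|G|^2$, which gives the bound.

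For (c), note that $Z$ is HS and self-adjoint, and that $G=G_0+L_0W$. Thus

$$\mathcal E(G)=\mathcal E(G_0)+2\langle Z-G_0^*R,W\rangle+\langle Z,WW^*\rangle+\mathcal E(W).$$

The kernels of $G_0^*R$ and $W$ lie on opposite sides of the diagonal, so they are orthogonal. Finally, $2\langle Z,W\rangle=\langle Z,W+W^*\rangle$. ∎

Now fix feasible policies $a_0=(k_0,G_0)$ and $a_1=(k_1,G_1)$. Put

$$L_0=I+G_0,\qquad W=L_0^{-1}(G_1-G_0),\qquad S=(I+W)(I+W)^*.$$

By Lemma 4(a), a path $S_\lambda\in\mathcal S$ from $I$ to $S$ determines policies $a_\lambda=(k_\lambda,G_\lambda)$ with $k_\lambda=(1-\lambda)k_0+\lambda k_1$ and covariance $L_0S_\lambda L_0^*$. Let $x^\lambda$ be the corresponding trajectory.

**Lemma 5.** *Suppose that:*

*(i) There is an HS operator $X$ with $(I+X)(I+X)^*=S$ such that $(I+\lambda X)(I+\lambda X)^*-S_\lambda$ is positive semidefinite and of trace class for every $\lambda$.*

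*(ii) For some $\eta>\varepsilon(p)$ and some orthonormal basis $(e_l)$ of $H$, there are $\eta$-curved paths $S^d_\lambda$ on $\operatorname{span}(e_1,\dots,e_d)$ with $|S^d_\lambda\oplus I-S_\lambda|\to0$ for every $\lambda$.*

*Then every $a_\lambda$ is feasible, and $\mathbb Ef_0(x^\lambda)\le(1-\lambda)\mathbb Ef_0(x^0)+\lambda\mathbb Ef_0(x^1)$.*

*Proof.* Let $\bar x$ be the free response of (2), let $\mathcal K:H\to\mathcal X$ be the bounded input-to-state map, and put $g_l=\int e_l\cdot dw$. When $Y-I$ is HS, define

$$x(k,Y)=\bar x+\mathcal Kk+\sum_lg_l\,\mathcal KYe_l.\tag{6}$$

This series converges in $L^1(\Omega;\mathcal X)$. Indeed, for $Y=I$ its partial sums are conditional expectations of the noise response, while $\sum g_l(Y-I)e_l$ converges in $L^2(\Omega;H)$. It follows that $x(k,Y)$ is affine and $L^1$-continuous in $(k,Y-I)$. Its Gaussian law depends only on $k$ and $YY^*$, and the policy $(k,G)$ produces $x(k,I+G)$.

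By (i), the trajectory $(1-\lambda)x(k_0,L_0)+\lambda x(k_1,L_0(I+X))$ has the law of $x^\lambda$ plus an independent centered Gaussian. Jensen's inequality and convexity give the stated bound for $f_0$, and likewise for each $f_j$.

For the chance constraints, let $\Pi_d$ project onto $\operatorname{span}(e_1,\dots,e_d)$, and set

$$y^d_\lambda=\lambda\Pi_dL_0^{-1}(k_1-k_0)+\sum_{l\le d}g_l(S^d_\lambda)^{1/2}e_l,\qquad x^{\lambda,d}=\bar x+\mathcal Kk_0+\mathcal KL_0y^d_\lambda.$$

The square root is continuous on $\mathcal S$. By (ii) and the decomposition used for (6), $x^{\lambda,d}$ converges in law to $x^\lambda$.

Fix $i$. Take $p'\in(1/2,p_i)$ with $\varepsilon(p')<\eta$, and let $C_i^\delta$ be the closed $\delta$-neighborhood of $C_i$. For large $d$, we have $\mathbb P(x^{\lambda,d}\in C_i^\delta)\ge p'$ at $\lambda=0,1$. This event says that $y_\lambda^d$ lies in a closed convex set independent of $\lambda$. Theorem 2 therefore gives the same bound for every $\lambda$. By the portmanteau theorem, $\mathbb P(x^\lambda\in C_i^\delta)\ge p'$. Let $\delta\downarrow0$ and $p'\uparrow p_i$. ∎

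*Proof of Theorem 1.*

**Step 1: a path between any two feasible policies.** Take $S_\lambda=S^\lambda$. Let $(e_l)$ be an eigenbasis of $S$, with eigenvalues $\sigma_l^2$. Condition (i) holds with $X=S^{1/2}-I$, because

$$0\le(1-\lambda+\lambda\sigma_l)^2-\sigma_l^{2\lambda}=O((\sigma_l-1)^2).$$

Condition (ii) holds with $\eta=1$ by truncation. So $a_\lambda$ is a continuous feasible path on which $J$ is bounded.

The covariances on this path are the weighted geometric means of its endpoint covariances, so every subarc is a path of the same kind. Lemma 5 therefore shows that $\mathbb Ef_0(x^\lambda)$ is convex in $\lambda$. If $R=rI$, Lemma 4(b) and (5) give

$$|G_\lambda|^2=|G_0|^2+\sum_l\Big[|L_0e_l|^2(\sigma_l^{2\lambda}-1)-2\lambda\log\sigma_l\Big].$$

This is convex, and strictly so unless $G_0=G_1$. Also, $|k_\lambda|^2$ is strictly convex unless $k_0=k_1$. This proves (b).

**Step 2: a less curved path between nearby policies.** Fix a sublevel set of $J$ among feasible policies. It is bounded, so $\|L_0\|$ and $\|L_0^{-1}\|$ are bounded on it by Lemma 4(b). In particular, $|W|$ is comparable to $|G_1-G_0|$. All constants below are uniform on this set, and $|a_1-a_0|$ is assumed small.

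Put $\eta=1/\kappa$ and $\theta=1/(1+\kappa)$, and define

$$X=(I+W)e^{\theta(W^*-W)}-I=(1-\theta)W+\theta W^*+O(|W|^2),$$

$$S_\lambda=(I+\lambda X)(I+\lambda X)^*-\eta\lambda(1-\lambda)XX^*.$$

The exponential is orthogonal, so $S_1=S$ and (i) holds. For small $|W|$, the path lies in $\mathcal S$.

To check (ii), replace $X$ by $X_d=\Pi_dX\Pi_d$ in any basis. The resulting paths converge to $S_\lambda$ and satisfy

$$(S^d_\lambda)'=X_dY^*+YX_d^*,\qquad(S^d_\lambda)''=2(1+\eta)X_dX_d^*,$$

where $Y=I+(\lambda-\eta(1-2\lambda)/2)X_d$. In (4), use the matrices $L=(S^d_\lambda)^{1/2}$ and $\hat X=X_dY^*L^{-1}$. Then $\hat X\hat X^*\preceq(1+O(|W|))X_dX_d^*$, uniformly in $d$ and $\lambda$. Thus, for a fixed $\eta'\in(\varepsilon(p),\eta)$, the paths are $\eta'$-curved once $|W|$ is small. Lemma 5 applies.

**Step 3: the cost on this path.** We have

$$S_\lambda=(I+\lambda W)(I+\lambda W)^*+\lambda(1-\lambda)\big[WW^*-(1+\eta)XX^*\big].$$

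Factorization is Lipschitz near $I$ by Lemma 4(a). Hence $S_\lambda=(I+W_\lambda)(I+W_\lambda)^*$ with $W_\lambda=\lambda W+O(\lambda(1-\lambda)|W|^2)$ in $\mathcal V$. Since $G_\lambda=G_0+L_0W_\lambda$, there is a constant $\beta$ with

$$|a_\lambda-(1-\lambda)a_0-\lambda a_1|\le\beta\lambda(1-\lambda)|a_1-a_0|^2.\tag{7}$$

Next, $S_\lambda-I=\lambda(S-I)-(1+\eta)\lambda(1-\lambda)XX^*$ and $\langle Z,XX^*\rangle=\mathcal E(L_0X)-\mathcal E(X)$. So (5) gives

$$\begin{aligned}&(1-\lambda)\mathcal E(G_0)+\lambda\mathcal E(G_1)-\mathcal E(G_\lambda)\\&\quad=\lambda(1-\lambda)\big[(1+\eta)\mathcal E(L_0X)+\mathcal E(W)-(1+\eta)\mathcal E(X)+O(|W|^3)\big].\end{aligned}$$

The operators $R^{1/2}W$ and $R^{1/2}W^*$ are orthogonal, and $\mathcal E(W^*)\le\kappa\mathcal E(W)$. Therefore

$$\mathcal E(X)\le\big((1-\theta)^2+\kappa\theta^2\big)\mathcal E(W)+O(|W|^3)=\frac{\mathcal E(W)}{1+\eta}+O(|W|^3).$$

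Moreover, $\mathcal E(L_0X)\ge r\|L_0^{-1}\|^{-2}|X|^2$ and $|X|^2\ge|W|^2/2-O(|W|^3)$. The bracket is thus at least a positive multiple of $|W|^2$. Adding the terms $\langle k_\lambda,Rk_\lambda\rangle$ and $\mathbb Ef_0(x^\lambda)$, we obtain $c>0$ with

$$J(a_\lambda)\le(1-\lambda)J(a_0)+\lambda J(a_1)-c\lambda(1-\lambda)|a_1-a_0|^2.\tag{8}$$

**Step 4: conclusion.** Set $J=\infty$ on infeasible policies. This function is lower semicontinuous, by the $L^1$-continuity of (6), the portmanteau theorem and Fatou's lemma. For Fatou's lemma we use that each $f_j$ has a continuous affine minorant. Steps 1–3 verify the hypotheses of Lemma 6 in Section V, which gives (a). ∎

### A. Discussion

The condition $\kappa\,\varepsilon(p)<1$ compares two curvatures. Curvature $\varepsilon(p)$ preserves the chance constraints, and the control energy tolerates curvature $1/\kappa$. Straight lines between disturbance feedback policies supply none. Matched noise is used in Lemma 4(a), which guarantees that a causal controller realizes each covariance on the curved path.

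## IV. APPLICATIONS

Throughout this section the system is (2), the problem is feasible, and $\kappa\,\varepsilon(p)<1$.

### A. Constraints on the Trajectory

A single set $C_i$ can require $x(t)$ to lie in a time-varying polytope or ellipsoid at all times. It can also couple different times, as a ramping limit does. The theorem applies to the probability of the whole event, with no union bound or risk allocation. The cost $f_0$ may be a mixture of exponentiated convex quadratics in the state, as in [DTTF13].

### B. Covariance Steering

The conditions $\mathbb Ex(T)=\mu_f$ and $\operatorname{Cov}x(T)\preceq\Sigma_f$ are constraints on the expectations of the convex functions $\pm v\cdot(x(T)-\mu_f)$ and $(v\cdot(x(T)-\mu_f))^2$. So covariance steering with these terminal conditions and exact joint state chance constraints has no spurious local minima among affine policies.

### C. Distributed Control

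Partition the inputs among agents and require $G$ to be block diagonal, so that each agent responds only to the disturbances on its own inputs. The operators $W$, $X$ and $S_\lambda$ above are then block diagonal. So is $G_\lambda$, by uniqueness of the factorization. Theorem 1 therefore holds within this class, even when the dynamics, costs and safe sets couple the agents.

## V. ALGORITHMS AND COMPUTATION

The next lemma completes the proof of Theorem 1. It also shows that the exact proximal point method, with a small enough step, converges to the optimum from any feasible policy.

**Lemma 6.** *Let $J$ be a lower semicontinuous function from a Hilbert space to $[0,\infty]$, finite somewhere. Assume that:*

*(A) Any two points of finite value are joined by a continuous path on which $J$ is bounded.*

*(B) For each $M>0$ there are $\delta,\beta,c>0$ such that any $a_0,a_1\in\{J\le M\}$ with $|a_1-a_0|\le\delta$ admit points $a_\lambda$ satisfying (7) and (8).*

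*Then $J$ has exactly one local minimizer of finite value, and it is global. For each $M$ and all small enough $\tau>0$, the iterates of*

$$\pi(a)=\arg\min_yJ_a(y),\qquad J_a(y)=J(y)+|y-a|^2/\tau,$$

*converge to it from every point of $\{J\le M\}$.*

*Proof.* Let $\mathcal F=\{J\le M\}$. Shrink $\delta$ so that $\beta\delta\le1/2$, and take $\tau\le\delta^2/(16M)$. If $a\in\mathcal F$ and $J_a(y)\le J(a)$, then $y\in\mathcal F$ and $|y-a|\le\delta/4$.

Let $y_0,y_1\in\mathcal F$ lie within $\delta/2$ of $a$, and put $h=|y_1-y_0|$. By (7),

$$|y_{1/2}-a|^2-\tfrac12|y_0-a|^2-\tfrac12|y_1-a|^2\le-\frac{h^2}{4}+\frac{\beta\delta h^2}{4}+\frac{\beta^2h^4}{16}\le0.$$

With (8), this gives $\inf J_a\le\frac12J_a(y_0)+\frac12J_a(y_1)-ch^2/4$. Minimizing sequences in this part of $\mathcal F$ are therefore Cauchy, so $\pi(a)$ exists and is unique. As $a'\to a$ in $\mathcal F$, the points $\pi(a')$ form such a minimizing sequence for $J_a$. Thus $\pi$ and $J\circ\pi$ are continuous on $\mathcal F$.

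Now let $y_0=\pi(a)$ and $s=|y_0-a|$, and take $y_1\in\mathcal F$ within $\delta$ of $y_0$. By (7), $|y_\lambda-y_0|\le2\lambda|y_1-y_0|$. Combining $J_a(y_\lambda)\ge J_a(y_0)$ with (8), dividing by $\lambda$ and letting $\lambda\downarrow0$ gives

$$J(y_1)-J(y_0)\ge c|y_1-y_0|^2-\frac{4s}{\tau}|y_1-y_0|.\tag{9}$$

In particular, fixed points of $\pi$ are local minimizers. Conversely, if $\pi(a)\ne a$ then $J(\pi(a))<J(a)$, and (7)–(8) show that $a$ is not a local minimizer.

Along any orbit $a^n=\pi^n(a)$, the step lengths satisfy $s_n\le\delta/4$ and $\sum s_n^2\le\tau M$. Choose $n\ge1$ with $s_n\le c\tau\delta/32$. By (9), every $y\in\mathcal F$ with $\delta/4\le|y-a^n|\le\delta/2$ has $J(y)\ge J(a^n)+c\delta^2/32$. Hence $\pi$ maps the set

$$\mathcal U=\{y\in\mathcal F:\ |y-a^n|<\delta/4,\ J(y)<J(a^n)+c\delta^2/32\}$$

into itself.

Suppose $y,y'\in\mathcal U$ are reached by steps of lengths $s,s'$. Adding the two instances of (9) gives $|y-y'|\le2(s+s')/(c\tau)$. Since step lengths tend to zero, all orbits entering $\mathcal U$ converge to one fixed point. By continuity of $\pi$ and $J\circ\pi$, all orbits starting near $a$ enter $\mathcal U$. The limit of an orbit is thus a locally constant function of its starting point in $\mathcal F$.

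In particular, a local minimizer $a^\star$ exists. Given any $a$ of finite value, use (A) to choose $M$ so that $\mathcal F$ contains a path from $a$ to $a^\star$. The limit is constant along this path, so the orbit of $a$ converges to $a^\star$. Therefore $J(a^\star)\le J(a)$, and $a=a^\star$ if $a$ is also a local minimizer. ∎

## VI. EXAMPLES

Both examples work for every $p\in(1/2,1)$. They use two integrators with $T=1$ and the componentwise constraint $\mathbb P(x(1)\le0)\ge p$.

### A. The Feasible Set Is Not Convex

Take $A=0$ and $B=I$ in (2), and put $g_i=w_i(1)$. Choose $z_1<z_2$ with $\Phi(z_1)^2<p<\Phi(z_1)\Phi(z_2)$. For $s>0$, the terminal states

$$(g_1-z_1,\ s(g_2-z_2))\qquad\text{and}\qquad(s(g_1-z_2),\ g_2-z_1)$$

satisfy the constraint strictly. For their average, the probability tends to $\Phi(z_1)^2$ as $s\to0$, so the average violates the constraint for small $s$.

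The random part of $x(1)$ has integrand $t'\mapsto I+\int_{t'}^1G(t,t')\,dt$, and such integrands are dense in $L^2$. Policies therefore approximate both terminal states closely enough to preserve all three strict inequalities. This gives two feasible policies whose average is infeasible.

### B. Unmatched Randomness Can Destroy Uniqueness

Suppose instead that the randomness enters through the initial state. Let $\dot x=u$ and $x(0)=(b,b)+g(1,-1)$, where $g$ is an observed standard normal variable and $b=1/\bar z$. Minimize $\mathbb E\int|u|^2dt$ over controls affine in $g$. Reaching $x(1)=\mu+gv$ has least cost $|\mu-(b,b)|^2+|v-(1,-1)|^2$, so a minimizer exists.

The problem is invariant under exchanging the coordinates and changing the sign of $g$. A unique minimizer would therefore have $\mu=(\mu_1,\mu_1)$ and $v=(\sigma,-\sigma)$. Feasibility forces $\mu_1\le-|\sigma|\bar z$, so its cost would be at least $2(b^2+1)$.

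But $\mu=(-\sigma z,0)$, $v=(\sigma,0)$ is feasible for $\sigma>0$, and costs

$$2(b^2+1)-2\sigma(1-z/\bar z)+O(\sigma^2).$$

This is smaller for small $\sigma$. Hence there are at least two minimizers.

## VII. CONCLUSIONS AND FUTURE WORK

### A. Conclusions

For continuous-time linear systems with a known initial state and matched Gaussian noise, exact joint chance constraints on convex sets of state trajectories create no spurious local minima in affine feedback design, provided $\kappa\,\varepsilon(p)<1$. The reason is that the Gaussian measure of a large convex set is log-concave along covariance paths with only a small curvature, whose order Theorem 2 determines.

### B. Future Work

Theorem 1 does not cover chance constraints on the input, discrete time, or the arbitrary convex gain constraints that the perturbed model of [DTTF13] allows. It establishes optimality among affine policies only, and Lemma 6 gives no running-time bound. The threshold $0.9$ is not claimed to be sharp. The lower bound in Theorem 2 shows that the log-concavity in Corollary 3 fails at $0.79$.

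## REFERENCES

- [Amm26] B. Ammari. Sharp Gaussian Brunn–Minkowski inequalities. arXiv:2611.22749, 2026.
- [BGL14] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- [CACL09] E. Cinquemani, M. Agarwal, D. Chatterjee, and J. Lygeros. On convex problems in chance-constrained stochastic model predictive control. arXiv:0905.3447, 2009.
- [Caf00] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214, 2000.
- [CFM04] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214, 2004.
- [CGP16] Y. Chen, T. Georgiou, and M. Pavon. Optimal steering of a linear stochastic system to a final probability distribution, Part I. *IEEE Trans. Automat. Control*, 61, 2016.
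- [DN26] T. Dokania and Y. K. Nakka. Exact and approximate convex reformulation of linear stochastic optimal control with chance constraints. arXiv:2603.19454, 2026.
- [DTTF13] K. Dvijotham, E. Theodorou, E. Todorov, and M. Fazel. Convexity of optimal linear controller design. *IEEE Conf. Decision and Control*, 2013.
- [Ehr83] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 53, 1983.
- [GK70] I. Gohberg and M. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.
- [Hit68] M. Hitsuda. Representation of Gaussian processes equivalent to Wiener process. *Osaka J. Math.*, 5, 1968.
- [HLRV23] O. Herscovici, G. Livshyts, L. Rotem, and A. Volberg. Stability and the equality case in the B-theorem. arXiv:2305.17794, 2023.
- [Kap05] H. J. Kappen. Path integrals and symmetry breaking for optimal control theory. *J. Stat. Mech.*, P11011, 2005.
- [LBV15] M. Lubin, D. Bienstock, and J. P. Vielma. Two-sided linear chance constraints and extensions. arXiv:1507.01995, 2015.
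- [MNT26] E. Milman, S. Nakamura, and H. Tsuji. Gaussian inequalities with different covariance matrices: the heterovariant Gaussian Brunn–Minkowski inequality. arXiv:2610.13596, 2026.
- [NS06] A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM J. Optim.*, 17, 2006.
- [NT13] P. Nayar and T. Tkocz. A note on a Brunn–Minkowski inequality for the Gaussian measure. *Proc. Amer. Math. Soc.*, 141, 2013.
- [Nua06] D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.
- [OW08] M. Ono and B. Williams. Iterative risk allocation: a new approach to robust model predictive control with a joint chance constraint. *IEEE Conf. Decision and Control*, 2008.
- [PP26] G. Paouris and R. Pathak. Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522, 2026.
- [Pré95] A. Prékopa. *Stochastic Programming*. Kluwer, 1995.
- [Sim05] B. Simon. *Trace Ideals and Their Applications*. AMS, 2005.
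- [Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.
- [vAM19] W. van Ackooij and J. Malick. Eventual convexity of probability constraints with elliptical distributions. *Math. Program.*, 175, 2019.

## VIII. APPENDIX

The proof of Theorem 2 starts from the Bochner identity method of [CFM04], whose remainder terms were studied for symmetric sets in [HLRV23]. We use the following standard facts.

**(F1)** [BGL14] Let $\nu\propto e^{-U}\gamma$ be a probability measure, where $U$ is smooth and convex with bounded Hessian. Let $\mathsf L=-\Delta+(x+\nabla U)\cdot\nabla$, so that $\mathbb E_\nu[f\,\mathsf Lu]=\mathbb E_\nu[\nabla f\cdot\nabla u]$. The Poincaré inequality says that $\mathsf L$ has spectrum in $[1,\infty)$ on centered functions. On its domain,

$$\mathbb E_\nu(\mathsf Lu)^2=\mathbb E_\nu\big[|\nabla^2u|^2+|\nabla u|^2+\nabla^2U(\nabla u,\nabla u)\big].$$

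The gradient bound and hypercontractivity give $\|\nabla e^{-\mathsf L}\psi\|_{L^4(\nu)}\le\|\nabla\psi\|_{L^2(\nu)}$.

**(F2)** [BGL14], [Nua06] Under $\gamma$, with $O_s$ the Ornstein–Uhlenbeck semigroup and $Y$ a vector field,

$$\operatorname{Ent}(h^2)\le2\mathbb E|\nabla h|^2,\qquad\operatorname{Cov}(f,h)=\int_0^\infty e^{-s}\,\mathbb E[\nabla h\cdot O_s\nabla f]\,ds,$$

$$(\mathbb E[Y\cdot\nabla f])^2\le\mathbb Ef^2\cdot\mathbb E\big[|Y|^2+|\nabla Y|^2\big].$$

**(F3)** [Ehr83] For convex $C$ of positive measure, $\mu\mapsto\Phi^{-1}(P_C(\mu,\Sigma))$ is concave.

**(F4)** [Caf00] For $\nu$ as in (F1), the Brenier map $\Psi$ from $\gamma$ to $\nu$ has a symmetric Jacobian with $0\preceq\nabla\Psi\preceq I$.

**Proposition 7.** *Let $C\subset\mathbb R^d$ be closed and convex with $\gamma(C)\ge p$, where $p\in(1/2,1)$. Put $N=I-\mathbb E_\gamma[xx^*\mid x\in C]$. Then $N\succeq0$, and for every vector $m$ and square matrix $W$,*

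$$\frac{d^2}{d\lambda^2}\Big|_{\lambda=0}\log P_C\big(\lambda m,(I+\lambda W)(I+\lambda W)^*\big)\le\varepsilon(p)\operatorname{tr}(W^*NW).$$

*Proof.* The case $C=\mathbb R^d$ is trivial. Otherwise, replace $1_C$ by $F(x)=P_C(x,\tau I)$ for small $\tau>0$. Then $F=e^{-U}\le1$, with $U$ smooth and $0\preceq\nabla^2U\preceq I/\tau$. It suffices to prove the inequality for $F$ with $p=\int F\,d\gamma$. Indeed, all quantities involved are continuous functions of integrals of $F$ against fixed integrable functions. We may then let $\tau\to0$ and use that $\varepsilon$ is decreasing.

Let $\nu=F\gamma/p$, and take expectations under $\nu$ unless marked otherwise. Write

$$b=\mathbb Ex,\qquad N=I-\mathbb E[xx^*],\qquad D=I-\operatorname{Cov}x=N+bb^*.$$

Integration by parts gives

$$\mathbb E\nabla U=-b,\qquad\operatorname{Cov}(f,\partial_vU)=\mathbb E\partial_vf-\operatorname{Cov}(f,v\cdot x).\tag{10}$$

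**Step 1: reduction to translations.** Put $\xi=m+Wx$ and $h=\nabla U\cdot\xi$. The quantity to bound is

$$\mathcal H=\frac{d^2}{d\lambda^2}\Big|_0\log\int F(x+\lambda\xi)\,d\gamma=\operatorname{Var}h-\mathbb E\nabla^2U(\xi,\xi).$$

Solve $\mathsf Lu=h-\mathbb Eh$ and set $\omega=\nabla u$. Then $\operatorname{Var}h=2\mathbb E[\nabla h\cdot\omega]-\mathbb E(\mathsf Lu)^2$ and $\nabla h=\nabla^2U\xi+W^*\nabla U$. By (F1),

$$\mathcal H=\mathbb E\big[2W^*\nabla U\cdot\omega-|\omega|^2-|\nabla\omega|^2-\nabla^2U(\omega-\xi,\omega-\xi)\big].\tag{11}$$

For a vector $v$, let $g_v=\partial_vU+b\cdot v$, let $u_v=\mathsf L^{-1}g_v$ be the centered solution, and put $\zeta_v=\nabla u_v$. When $W=0$ and $m=v$, differentiating the Gaussian density gives $\mathcal H=-v\cdot Dv$. So (11) implies

$$\mathbb E|\zeta_v|^2+\mathbb E|\nabla\zeta_v|^2\le v\cdot Dv.\tag{12}$$

For general $W$, with columns $v_l$, we have

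$$\mathbb E[W^*\nabla U\cdot\omega]=\sum_l\big(\mathbb E[\zeta_{v_l}\cdot\nabla\omega_l]-(b\cdot v_l)\,\mathbb E\omega_l\big).$$

Completing squares in (11) gives

$$\mathcal H\le\sum_l\big(\mathbb E|\zeta_{v_l}|^2+(b\cdot v_l)^2\big).\tag{13}$$

**Step 2: the barycenter.** At $\mu=0$, the function $\int F(x+\mu)\,d\gamma=P_C(\mu,(1+\tau)I)$ has value $p$, gradient $pb$ and Hessian $-pN$. By (F3),

$$-\frac{p}{\varphi(z)}N+\frac{zp^2}{\varphi(z)^2}bb^*\preceq0.$$

Hence $bb^*\preceq\rho N$, so $N\succeq0$ and $D\preceq(1+\rho)N$. In view of (1) and (13), it remains to prove

$$\mathbb E|\zeta_v|^2\le\min\Big\{\frac{1+\chi}{2},\frac{28}{\ell}\Big\}\,v\cdot Dv.\tag{14}$$

Fix $v$, drop it from the subscripts, and put $q=v\cdot Dv$. By (12), we may assume $q>0$.

**Step 3: the first bound in (14).** For a unit vector $e$, the inequality $\nu\le\gamma/p$ gives

$$\nu(|e\cdot(x-b)|\le s)\le\min\{1,(2\Phi(s)-1)/p\}.$$

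So $\operatorname{Var}(e\cdot x)$ is at least the variance of a standard normal conditioned on $[-\bar z,\bar z]$, which is $1-\chi$. Thus $0\preceq D\preceq\chi I$.

By (10), $\mathbb E\zeta=\mathbb E[xg]=Dv$. The Poincaré inequality gives

$$\mathbb E|\nabla\zeta|^2\ge\mathbb E|\zeta|^2-|Dv|^2\ge\mathbb E|\zeta|^2-\chi q.$$

Together with (12), this proves $\mathbb E|\zeta|^2\le(1+\chi)q/2$.

**Step 4: comparison with $\gamma$.** Assume now $\ell>0$. Let $\Psi$ be as in (F4), and put $Q=I-\nabla\Psi$, so that $0\preceq Q\preceq I$. As in [Tal96], change of variables and integration by parts give

$$\log\frac1p\ge\operatorname{KL}(\nu\,\|\,\gamma)=\mathbb E_\gamma\Big[\tfrac12|\Psi-x|^2-\operatorname{tr}Q-\log\det(I-Q)\Big]\ge\tfrac12\mathbb E_\gamma\operatorname{tr}Q^2.$$

The Gaussian Poincaré inequality gives $q=|v|^2-\operatorname{Var}_\gamma(v\cdot\Psi)\ge\mathbb E_\gamma[v\cdot(2Q-Q^2)v]$. Consequently,

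$$\mathbb E_\gamma\|Q\|^2\le e^{-\ell},\qquad\mathbb E_\gamma[v\cdot Qv]\le q.\tag{15}$$

Let $f$ have gradient in $L^4(\nu)$. Since $\nabla(f\circ\Psi)=(I-Q)\,(\nabla f)\circ\Psi$, identity (10) and Gaussian integration by parts give

$$\mathbb E[gf]=\mathbb E_\gamma[Qv\cdot(\nabla f)\circ\Psi]+\operatorname{Cov}_\gamma\big(f\circ\Psi,\ v\cdot(x-\Psi)\big).$$

By the covariance formula in (F2), the right side equals $\mathbb E_\gamma[Qv\cdot Y]$ for a field $Y$ with $\|Y\|_{L^4(\gamma)}\le2\|\nabla f\|_{L^4(\nu)}$. Now $|Qv\cdot Y|\le(v\cdot Qv)^{1/2}\|Q\|^{1/2}|Y|$. Hölder's inequality and (15) yield

$$|\mathbb E[gf]|\le2\sqrt q\,e^{-\ell/4}\|\nabla f\|_{L^4(\nu)}.$$

Take $f=e^{-\mathsf L}\psi$, apply (F1), and maximize over $\mathbb E|\nabla\psi|^2\le1$. This gives $\mathbb E(\mathsf L^{-1/2}e^{-\mathsf L}g)^2\le4qe^{-\ell/2}$.

For $s\ge1$, splitting at $s=\ell/8$ shows that $s^{-2}\le e^{\ell/4}s^{-1}e^{-2s}+8/(\ell s)$. The spectral theorem, applied to $g$, therefore gives

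$$\mathbb Eu^2\le4qe^{-\ell/4}+\frac8\ell\,\mathbb E|\zeta|^2.\tag{16}$$

**Step 5: the second bound in (14).** Put $\tilde\zeta=\zeta\circ\Psi$. By (12) and (F4), $\mathbb E_\gamma[|\tilde\zeta|^2+|\nabla\tilde\zeta|^2]\le q$. Also,

$$\mathbb E|\zeta|^2=\mathbb E_\gamma[\tilde\zeta\cdot\nabla(u\circ\Psi)]+\mathbb E_\gamma[\tilde\zeta\cdot Q\tilde\zeta].$$

The first term is at most $(q\,\mathbb Eu^2)^{1/2}$ by (F2).

For the second, (15) and $\|Q\|\le1$ give $\mathbb E_\gamma e^{\ell\|Q\|/2}\le1+e^{\ell/2}\mathbb E_\gamma\|Q\|\le2$. The variational formula for entropy and (F2) then give

$$\frac\ell2\,\mathbb E_\gamma\big[\|Q\|\,|\tilde\zeta|^2\big]\le\operatorname{Ent}_\gamma(|\tilde\zeta|^2)+(\log2)\,\mathbb E_\gamma|\tilde\zeta|^2\le2q.$$

Writing $y=\mathbb E|\zeta|^2/q$ and using (16), we get

$$y\le\Big(4e^{-\ell/4}+\frac{8y}{\ell}\Big)^{1/2}+\frac4\ell\le2e^{-\ell/8}+\frac y2+\frac8\ell.$$

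Hence $y\le4e^{-\ell/8}+16/\ell\le28/\ell$, which completes (14). ∎

*Proof of Theorem 2.* First consider a parameter value at which $P_C(\mu_\lambda,\Sigma_\lambda)\ge p$. With $L,X$ as in (4), change coordinates by $x\mapsto L^{-1}(x-\mu_\lambda)$ and put $W=L^{-1}X$. The path then agrees to first order with one in Proposition 7. The second derivative of its covariance is larger by a matrix $E\succeq2\varepsilon(p)WW^*$. The gradient of $\log P_C$ with respect to $\Sigma$ at $(0,I)$ is $-N/2$. Therefore

$$(\log P_C)''\le\varepsilon(p)\operatorname{tr}(W^*NW)-\tfrac12\operatorname{tr}(NE)\le0.$$

It remains to show that the probability never falls below $p$. Assume $C\ne\mathbb R^d$. Let $C^\delta$ be its closed $\delta$-neighborhood, and put $M(\delta)=\min_\lambda P_{C^\delta}(\mu_\lambda,\Sigma_\lambda)$. This function is continuous and tends to one as $\delta\to\infty$.

If $M(0)<p$, choose $\delta>0$ with $M(\delta)=p$. The preceding argument makes $\log P_{C^\delta}$ concave along the whole path, so its minimum is attained at an endpoint. But at both endpoints $P_{C^\delta}>P_C\ge p$, a contradiction. This proves concavity.

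For the lower bound, take $0\le\eta<1/(z^2(1+\rho))$, $d=1$ and $C=(-\infty,0]$. Let $\sigma_\lambda$ solve $\sigma\sigma''=\eta(\sigma')^2$ near zero, with $\sigma_0=\sigma_0'=1$. Then $\sigma_\lambda^2$ is $\eta$-curved. Put

$$s=\frac1{z(1+\rho)},\qquad\mu_\lambda=-z-(z-s)\lambda,\qquad h_\lambda=-\mu_\lambda/\sigma_\lambda.$$

At $\lambda=0$ we have $h=z$, $h'=-s$ and $h''=2s-\eta z$. Hence

$$(\log\Phi(h))''=\rho z\big[2s-\eta z-z(1+\rho)s^2\big]=\rho z(s-\eta z)>0.$$

On a short interval to the left of zero, the probability $\Phi(h_\lambda)$ is at least $p$ and is not log-concave. Rescaling this interval to $[0,1]$ gives the counterexample. Finally, as $p\to1$, we have $z^2\sim2\ell\sim2\log(1/(1-p))$ and $\rho\sim1-p$, so the upper and lower bounds have the same order. ∎
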